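# SHARP RATES AND ACCELERATION OF THE MRV METHOD FOR A CLASS OF SINGULAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MRV method factors only $F'(x^0)$ and corrects the right-hand side with a scalar parameter $\alpha_n$. Its sublinear convergence to a singular root $x^*$ was known for first-order singularities with a one-dimensional null space. We allow null spaces of any dimension. We assume that the part of $F$ transversal to the range of $F'(x^*)$ begins with a form of degree $k+1$ which is regular along some null direction, that $x^0-x^*$ is short and close to that direction, and that $|\alpha_n|\,\|x^0-x^*\|$ is uniformly small. The error then has exact order $n^{-1/k}$, and we identify its leading term when $\alpha_n$ converges. For a one-dimensional null space in $R^d$, under a Lipschitz condition and one more nondegeneracy condition, we give computable parameters for which the method converges R-linearly, provided a switching threshold is small enough. The R-factor tends to zero as $x^0\to x^*$.

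*AMS Mathematics Subject Classification (2020):* 65H10, 65J15

*Key words and phrases:* singular root, MRV method, chord method, 2-regularity, rate of convergence

## 1. Introduction

Let $E$ be $R^d$ or a real Banach space, and let $x^*$ be a solution of

$$F(x)=0,\qquad F:D\subset E\to E,$$

at which $J=F'(x^*)$ is singular. After a translation, $x^*=0$. Krejić and Lužanin [10] proposed the following method with modification of the right-hand-side vector.

**Algorithm MRV.** Given $x^0$, put $A=F'(x^0)$ and $H(x)=F'(x)-A$. For $n=0,1,\dots$

- Step 1. Choose $\alpha_n\in R$ and solve $As^n=(\alpha_nH(x^n)-I)F(x^n)$.
- Step 2. Put $x^{n+1}=x^n+s^n$.

The first step is always a Newton step, and $\alpha_n\equiv0$ gives the chord method.

Newton's method at singular roots has been analysed for null spaces of higher dimension and for singularities of higher order [3, 6]. Izmailov, Kurennoy and Solodov [7] need only 2-regularity in one null direction. They also allow perturbations of the Jacobian, but these must vanish at the root, which excludes a frozen matrix. For a frozen matrix, the results known to us are those of Decker and Kelley [4] for the chord method and of Lužanin and Lukić [11] for MRV. Both concern a first-order singularity with a one-dimensional null space, and both give a sublinear rate. In that setting Newton's method has convergence factor $1/2$, and Broyden's method has factor $(\sqrt5-1)/2$ [5]. Superlinear schemes such as [8, 9] keep factoring new matrices.

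Let $N\ne\{0\}$ and $X$ be the null space and the range of $J$. We assume that both are closed and complemented, which is automatic in $R^d$. Fix bounded projectors $P_N$ onto $N$ and $P_X$ onto $X$, and put

$$P_Y=I-P_N,\qquad \Pi=I-P_X,\qquad Z=\Pi E.$$

Then $\|P_Yz\|\le C\|Jz\|$. We do not require $E=N\oplus X$. When this splitting holds, one can take $\Pi=P_N$ and $P_Y=P_X$.

The theorem that we improve is the following.

**Theorem 1.1.** [11] *Let $R^d=N\oplus X$ and $N=\operatorname{span}(v)$. Let $F''$ be Lipschitz near $0$, with $\Pi F''(0)(v,v)\ne0$. Suppose that $|\alpha_n|\le\bar\alpha$ and that $x^0\neq0$ lies in a sufficiently short and narrow cone around $N$. Then the MRV iterates stay in the cone and tend to $0$, and $\|P_Xx^n\|\le K\|x^{n-1}\|^2$. The numbers $\zeta_n$ defined by $P_Nx^n=\zeta_nP_Nx^0$ satisfy*

$$\zeta_n(1-\tfrac34\zeta_n)\le\zeta_{n+1}\le\zeta_n(1-\tfrac14\zeta_n),$$

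*and hence have order $1/n$.*

The hypothesis is printed in [11] without $\Pi$, but the projector is needed. For $F=(x_1+x_2^2,\,x_1^2)$ we have $F''(0)(v,v)\ne0$, although $F'$ is singular on all of $N$.

Our standing assumptions are these.

**(A1)** For some integer $k\ge1$, $F$ is of class $C^{k+1}$ near $0$, and $\Pi F^{(j)}(0)=0$ for $1\le j\le k$.

**(A2)** With $Q(x)=\Pi F^{(k+1)}(0)(x,\dots,x)/(k+1)!$, there is a unit vector $v\in N$ such that $B=Q'(v)|_N:N\to Z$ is invertible.

For $k=1$, (A1) says only that $F\in C^2$, and (A2) is 2-regularity in the direction $v$. The root need not be isolated.

By Taylor's formula there is a nondecreasing function $\omega$, with $\omega(\delta)\ge\delta$ and $\omega(0+)=0$, such that for small $\delta$ and $\|x\|\le2\delta$

$$\|\Pi F'(x)-Q'(x)\|\le\omega(\delta)\|x\|^k,\qquad \|\Pi F(x)-Q(x)\|\le\omega(\delta)\|x\|^{k+1}.\tag{1}$$

If $F^{(k+1)}$ is Lipschitz, we take $\omega(\delta)=C\delta$. For a starting point $x^0\ne0$ and parameters $\alpha_n$ we write

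$$\rho=\|x^0\|,\qquad\theta=\|x^0/\rho-v\|,\qquad a=\rho\sup_n|\alpha_n|,\qquad\varepsilon=\omega(\rho)+\theta+a .$$

We compare the iterates with the chord sequence for the scalar equation $t^{k+1}=0$,

$$t_0=1,\qquad t_{n+1}=t_n-\frac{t_n^{k+1}}{k+1}.$$

The differences $t_{n+1}^{-k}-t_n^{-k}$ are at least $k/(k+1)$ and tend to this number. Therefore

$$t_n\le\Big(1+\frac{kn}{k+1}\Big)^{-1/k},\qquad t_n\sim\Big(\frac{k+1}{kn}\Big)^{1/k}.\tag{2}$$

We obtain two main results.

Theorem 2.4 shows that, for small $\varepsilon$, the iterate $x^n$ equals $t_nx^0$ up to a relative error $O(\varepsilon)$, uniformly in $n$. It holds for any $\dim N$ and any $k$, and it admits parameters as large as a small multiple of $1/\rho$. To our knowledge it is new for the chord method too.

Theorem 2.8 improves the rate itself. Let $E=R^d$ and $\dim N=1$, let $F^{(k+1)}$ be Lipschitz, and let $\Pi A^2v\ne0$. Then an explicit parameter rule, with a small enough threshold, makes MRV converge R-linearly. The factor is $O(\rho^{1/(4k+8)})$, and $A$ is still the only matrix factored.

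Several ideas come from elsewhere. In Lemma 2.2 a direction attracts because transversal contraction is faster than radial contraction. This is the mechanism of Hakim's theorem on holomorphic maps tangent to the identity, see [1]. The preliminary Newton step in Corollary 2.5 follows Griewank [6] and Mannel [12]. Davis, Drusvyatskiy and Jiang [2] alternate many short steps with one long step to make gradient descent nearly linearly convergent at degenerate minima. Our rule has that pattern, and it uses Schröder's classical multiplicity factor. The proofs do not rely on results of these papers.

## 2. Main Results

Up to Corollary 2.5, the constants $C$ and those in $O(\cdot)$ depend only on $F$, the projectors and the direction under consideration. We begin with three lemmas.

**Lemma 2.1.** *Let $e\in E$ be a unit vector such that $B_e=Q'(e)|_N:N\to Z$ is invertible. If $\eta=\omega(\rho)+\|x^0/\rho-e\|$ is small enough, then $A$ is invertible and*

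$$A^{-1}f=\rho^{-k}B_e^{-1}\Pi f+O\big(\eta\rho^{-k}\|\Pi f\|+\|P_Xf\|\big)\qquad(f\in E),\tag{3}$$

$$\|H(x)\|\le C\rho,\quad\|\Pi H(x)\|\le C\rho^k,\quad\|A^{-1}H(x)\|\le C\qquad(\|x\|\le2\rho),\tag{4}$$

$$x^1=\rho\big(kB_e^{-1}Q(e)+O(\eta)\big),\qquad\|F(x^1)\|\le C\rho^2.\tag{5}$$

*Proof.* Put $T=J+Q'(e)$. The equation $Tz=f$ is the triangular system

$$JP_Yz=P_Xf,\qquad B_eP_Nz=\Pi f-Q'(e)P_Yz.$$

Thus $T$ is invertible and $T^{-1}\Pi=B_e^{-1}\Pi$. By (1), $(P_X+\rho^{-k}\Pi)A=T+O(\eta)$. Hence

$$A^{-1}=(T^{-1}+O(\eta))(P_X+\rho^{-k}\Pi),$$

which gives (3). The first bound in (4) holds because $F'$ is Lipschitz near $0$. The second follows from (1), and the third then follows from (3).

We have $x^1=A^{-1}f$ with $f=Ax^0-F(x^0)=O(\rho^2)$. Euler's identity $Q'(x)x=(k+1)Q(x)$ and (1) give $\Pi f=\rho^{k+1}(kQ(e)+O(\eta))$. The formula for $x^1$ now follows from (3). Finally, $F(x^1)=F(x^1)-F(x^0)-A(x^1-x^0)=O(\rho^2)$. □

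For $e=v$, Euler's identity gives $B^{-1}Q(v)=v/(k+1)$, so that $x^1=\rho t_1(v+O(\varepsilon))$.

**Lemma 2.2.** *There are constants $K,L$ such that, for small $\varepsilon$ and all $n\ge1$,*

$$x^n=\rho t_n(v+w_n),\qquad\|w_n\|\le L\varepsilon,\qquad\|F(x^n)\|\le K\rho^2t_n^{k+1}.\tag{6}$$

*Moreover,*

$$\|P_Yx^n\|\le C\rho^2t_n^2,\qquad s^n=-\rho t_n^{k+1}\Big(\frac v{k+1}+O(\varepsilon)\Big).\tag{7}$$

*Proof.* By Lemma 2.1 there is $C_0\ge1$ such that (6) holds for $n=1$ with $K=L=C_0$, and such that $\|H(x)\|\le C_0\rho$ for $\|x\|\le2\rho$. Put $K=8C_0$. We choose $L\ge C_0$ below and then require $L^2\varepsilon\le1$ and $K\varepsilon\le1$.

Assume (6) for some $n$ and drop the index. Since $\|w\|^2\le\varepsilon\le1$, the constants up to (8) do not depend on $L$. First,

$$\|P_Yx\|\le C\|Jx\|\le C(\|F(x)\|+\|x\|^2)\le C\rho^2t^2 .$$

Thus $P_Yw=O(\varepsilon)$. The operator $B^{-1}Q'(v)$ is the identity on $N$, so

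$$B^{-1}Q(v+w)=\frac v{k+1}+B^{-1}Q'(v)w+O(\|w\|^2)=\frac v{k+1}+w+O(\varepsilon).$$

By (1), $\Pi F(x)=(\rho t)^{k+1}(Q(v+w)+O(\varepsilon))$. Together with (3) and (6), this gives

$$A^{-1}F(x)=\rho t^{k+1}\Big(\frac v{k+1}+w+O(\varepsilon)\Big).$$

By (4) and (6), $\|\alpha A^{-1}H(x)F(x)\|\le Ca\rho t^{k+1}$. Consequently

$$s=-\rho t^{k+1}\Big(\frac v{k+1}+w+h\Big),\qquad\|h\|\le C_1\varepsilon.\tag{8}$$

Take $L=\max\{C_0,2C_1\}$. From (8) we get $t_{n+1}w_{n+1}=t(1-t^k)w-t^{k+1}h$. Hence

$$t_{n+1}\|w_{n+1}\|\le L\varepsilon\,t(1-t^k/2)\le L\varepsilon\,t_{n+1}.$$

In particular $\|x^{n+1}\|\le2\rho$. For small $\varepsilon$, (8) also gives $\|s\|\le\rho t^{k+1}$. By the definition of the step,

$$F(x+s)=\alpha H(x)F(x)+\int_0^1H(x+us)s\,du .$$

Since $(t_n/t_{n+1})^{k+1}\le(1+1/k)^{k+1}\le4$, we obtain

$$\|F(x^{n+1})\|\le C_0(aK+1)\rho^2t^{k+1}\le8C_0\rho^2t_{n+1}^{k+1}.$$

This proves (6) by induction. Both parts of (7) were obtained on the way. □

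**Lemma 2.3.** *Let $\varepsilon$ be small and let $\alpha_n\to\alpha$. Put $\tilde A=(I+\alpha(A-J))^{-1}A$. Then $x^n/t_n$ converges to a vector $z\in N$ satisfying*

$$\Pi\tilde Az=(k+1)Q(z).\tag{9}$$

*Proof.* Here $o(\cdot)$ refers to $n\to\infty$ with $x^0$ fixed. By (4), $\|\alpha H(0)\|\le Ca\le1/2$. Thus $\tilde A$ exists, and $\|\tilde A|_N\|\le2\|A|_N\|\le C\rho$. From $\tilde A=A+\alpha H(0)\tilde A$, (1) and (4) we get

$$\tilde B:=\rho^{-k}\Pi\tilde A|_N=B+O(\varepsilon).$$

So $\tilde P=\rho^{-k}\tilde B^{-1}\Pi\tilde A$ is a bounded projector onto $N$. Put $u_n=\tilde Px^n/(\rho t_n)$. By (7), $u_n=v+w_n+o(1)$.

The step satisfies $\tilde As^n=-(I+o(1))F(x^n)$. By (1) and (6), it follows that $\Pi\tilde As^n=-Q(x^n)+o(t_n^{k+1})$. Therefore

$$u_{n+1}=u_n-\gamma_ng(u_n)+o(\gamma_n),\qquad g(u)=\tilde B^{-1}Q(u)-\frac u{k+1},\qquad\gamma_n=\frac{t_n^{k+1}}{t_{n+1}}.$$

We have $\|g(v)\|\le C_2\varepsilon$. Let $U$ be the closed ball in $N$ with centre $v$ and radius $(L+1+4C_2)\varepsilon$. It contains $u_n$ for large $n$, and $g'=\frac k{k+1}I+O(\varepsilon)$ on it. Hence, for $0\le\gamma\le1$, the map $u\mapsto u-\gamma g(u)$ has Lipschitz constant at most $1-\gamma/4$ on $U$. For $\gamma=1$ it maps $U$ into itself, so $g$ has a zero $u_*\in U$. For large $n$,

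$$\|u_{n+1}-u_*\|\le(1-\gamma_n/4)\|u_n-u_*\|+o(\gamma_n).$$

By (2), $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Thus $u_n\to u_*$, and $z=\rho u_*$ satisfies (9). □

These lemmas give our first theorem.

**Theorem 2.4.** *Assume (A1) and (A2). There are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, the MRV iterates are well defined and*

$$\|x^n-t_nx^0\|\le C\varepsilon\rho\,t_n,\qquad\Big\|s^n+\frac{t_n^{k+1}}{k+1}x^0\Big\|\le C\varepsilon\rho\,t_n^{k+1}\qquad(n\ge0),\tag{10}$$

$$\|P_Yx^n\|\le C\|x^n\|^2,\qquad\|F(x^n)\|\le C\rho^2t_n^{k+1}\qquad(n\ge1).\tag{11}$$

*In particular, $\|x^n\|$ lies between two positive constant multiples of $\rho(n+1)^{-1/k}$, and $\|x^{n+1}\|/\|x^n\|\to1$. If also $\alpha_n\to\alpha$, then*

$$\lim_{n\to\infty}n^{1/k}x^n=(1+1/k)^{1/k}z,$$

*where $z\in N$ is a nonzero solution of (9) with $\|z-x^0\|\le C\varepsilon\rho$.*

*Proof.* We have $x^0=\rho(v+O(\varepsilon))$. So (10) and (11) follow from Lemma 2.2, together with (5) for $s^0$. Decrease $\varepsilon_0$ so that $C\varepsilon_0\le1/(2k+2)$. The remaining statements follow from (10), (2) and Lemma 2.3. □

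In the setting of Theorem 1.1, apply this result to $v$ and $-v$. Then $\varepsilon=O(\theta+(1+\bar\alpha)\rho)$, and (10) gives

$$\zeta_n=t_n(1+O(\varepsilon)),\qquad\zeta_{n+1}=\zeta_n-\big(\tfrac12+O(\varepsilon)\big)\zeta_n^2.$$

By (11), all iterates after $x^0$ lie in a cone of opening $O(\rho)$. So Theorem 1.1 is recovered, with the interval $[\frac14,\frac34]$ replaced by $\frac12+O(\varepsilon)$.

Since $\|s^0\|$ is comparable with $\rho$, the restriction on the parameters amounts to keeping $|\alpha_n|\,\|s^0\|$ small. The optimal parameter of [10] is covered once it is truncated in this way. We make no claim about the untruncated one.

One extra Newton step removes most of the restriction on the starting direction.

**Corollary 2.5.** *Let $E=R^d$, assume (A1) and (A2), and fix $\bar\alpha$. For all $\hat x$ with $\|\hat x\|\le\delta$, outside a set of volume $o(\delta^d)$, the Newton iterate $x^0$ of $\hat x$ exists and has the following property. For every sequence with $|\alpha_n|\le\bar\alpha$, MRV started at $x^0$ converges to $0$ with error of exact order $n^{-1/k}$.*

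*Proof.* Fix bases of $N$ and $Z$. The function $\Delta(e)=\det B_e$ is a homogeneous polynomial of positive degree, and $\pi(e)=kB_e^{-1}Q(e)\in N$ is a homogeneous rational map. Both $\Delta(v)$ and $\Delta(\pi(v))$ are nonzero, because $\pi(v)=t_1v$. Hence the unit vectors $e$ with $\Delta(e)\ne0$ and $\Delta(\pi(e))\ne0$ form an open set $\Omega$ of full measure in the sphere.

For $e\in\Omega$, the direction $\pi(e)/\|\pi(e)\|$ satisfies (A2). Apply (5) with $\hat x$ as the starting point. It shows that Theorem 2.4 applies to $x^0$, with this direction, whenever $\hat x$ is small and $\hat x/\|\hat x\|$ lies in some neighbourhood of $e$. Finitely many such neighbourhoods cover any compact subset of $\Omega$. Such subsets omit an arbitrarily small part of the sphere. □

Theorem 2.4 shows that a faster rate requires large parameters. For the rest of this section we assume also

**(A3)** $E=R^d$ with the Euclidean norm, $\dim N=1$, and $F^{(k+1)}$ is Lipschitz near $0$.

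Put

$$G(x)=A^{-1}F(x),\qquad M(x)=I-G'(x),\qquad\tau(x)=\|G(x)\|^{1/(k+2)}.$$

Call a vector $b$ *slow at $x$* if $\|G'(x)b\|\le\tau(x)\|b\|$. Multiplication by $G'(x)$ costs one product with $F'(x)$ and one solve with $A$.

**Parameter rule.** Fix a threshold $\sigma>0$. At $x=x^n$ compute $r=G(x)$.

- *Long step.* If $0<\|r\|\le\sigma$ and $r$ is slow at $x$, compute $p=A^{-1}H(x)F(x)$. Let $b$ be the first slow vector among $b_m=M(x)^mG'(x)p$, $m=0,1,\dots$, and take
$$\alpha_n=-(k+1)\frac{\langle b,r\rangle}{\langle b,b\rangle}.$$
The MRV step is then $s^n=-r+\alpha_np$.
- *Chord step.* In all other cases take $\alpha_n=0$.

We prepare the analysis of this rule. Let $\rho+\theta$ be small and identify $Z$ with $R$. Then $\Pi Av\ne0$ by (1) and (A2). Define

$$\psi(z)=\frac{\Pi Az}{\Pi Av},\qquad P_0z=z-\psi(z)v,\qquad\kappa=\frac{Q(v)}{\Pi Av}\ne0,\qquad M_*=M(0)=A^{-1}(A-J).$$

We have $M_*v=v$ and $\psi M_*=\psi$, so $M_*$ commutes with $P_0$. If $\psi(y)=0$, then $\Pi(A-J)y=0$. By (3) and (4), $\|M_*y\|\le C_*\rho\|y\|$ for such $y$, with $C_*>0$ independent of $x^0$. Put $q=2C_*\rho$ and assume $q\le1/2$. Thus

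$$\|M_*y\|\le\tfrac q2\|y\|\qquad(y\in\ker\psi).\tag{12}$$

From now on $x^0$ is fixed. The positive constants $c,C$ and those in $O(\cdot)$ may depend on $x^0$, but not on $\sigma$. Near $0$,

$$G(x)=(I-M_*)P_0x+O(\|x\|^2),\qquad\psi(G(x))=\frac{Q(x)}{\Pi Av}+O(\|x\|^{k+2}).\tag{13}$$

Use the second formula in a narrow cone around $N$, and the first one outside it. This gives

$$\|x\|^{k+1}\le C\|G(x)\|,\qquad\text{and hence}\qquad\|x\|=o(\tau(x))\quad(x\to0).\tag{14}$$

Also $G'(x)b=(I-M_*)P_0b+O(\|x\|\|b\|)$. For small $x\ne0$ and $\tau=\tau(x)$, (12) and (14) therefore imply

$$b\text{ slow}\ \Rightarrow\ b=\psi(b)(v+O(\tau)),\qquad b\text{ not slow}\ \Rightarrow\ \|P_0b\|\ge c\tau\|b\|.\tag{15}$$

The next lemma shows that a long step nearly removes the null component of the error.

**Lemma 2.6.** *Let $\Pi A^2v\ne0$. Let $x\ne0$ be small, and let $r=G(x)$ be slow at $x$. Then*

$$\|x\|\le2|\psi(x)|,\qquad\|r\|\le C\|x\|^{k+1}.\tag{16}$$

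*The vector $b=b_m$ of the rule exists and is nonzero, with $m\le(k+1)\log_q\|x\|+C$. The point $x^+$ produced by a long step satisfies*

$$\|x^+\|\le C_3\|x\|,\qquad|\psi(x^+)|\le C_3\|x\|^{5/3}.$$

*Proof.* Put $\xi=\psi(x)$. By (15) and (13), $\|r\|\le C|\psi(r)|\le C\|x\|^{k+1}$. The first formula in (13) then gives $P_0x=O(\|x\|^2)$. This proves (16), and also

$$x=\xi(v+O(\xi)),\qquad r=\kappa\xi^{k+1}(v+O(\tau)),\qquad c|\xi|^{\frac{k+1}{k+2}}\le\tau\le C|\xi|^{\frac{k+1}{k+2}}.$$

Since $p=-M(x)Ar$ and $\psi M(x)=\psi+O(\xi)$, we have

$$\psi(p)=-\kappa\xi^{k+1}(\psi(Av)+O(\tau)).$$

The hypothesis means that $\psi(Av)\ne0$. Hence $0<\|p\|\le C|\psi(p)|$.

By (12), $1$ is a simple eigenvalue of $M_*$. So $M(x)=M_*+O(\xi)$ has a simple real eigenvalue $1-\mu$ near $1$. Its right and left eigenvectors can be chosen as $v_x=v+O(\xi)$ and $\psi_x=\psi+O(\xi)$, with $\psi_x(v_x)=1$. On the invariant subspace $\ker\psi_x$ the norm of $M(x)$ is at most $q/2+O(\xi)\le q$. Apply $\psi$ to $G'(x)v_x=\mu v_x$ and use (1). This gives

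$$\mu=(k+1)\kappa\xi^k(1+O(\xi)).$$

The spectral splitting gives

$$b_m=(1-\mu)^m\mu\,\psi_x(p)\,v_x+y_m,\qquad\psi_x(y_m)=0,\qquad\|y_m\|\le Cq^m\|p\|.$$

Let $m_*$ be the least integer with $q^{m_*}\le|\xi|^{k+1}$. For $m\le m_*$ we have $m|\mu|\le C|\xi|\log(1/|\xi|)=O(\tau)$. Hence

$$\psi_x(b_m)=\mu\psi(p)(1+O(\tau))\ne0,\qquad\|b_m\|\ge c|\xi|^k\|p\|.$$

On the other hand,

$$\|G'(x)b_{m_*}\|\le C(\mu^2+|\xi|^{k+1})\|p\|\le C|\xi|\,\|b_{m_*}\|.$$

Since $\xi=o(\tau)$, the vector $b_{m_*}$ is slow. So the search stops at some $m\le m_*$.

By (15) and the formula for $\psi_x(b_m)$, the vector found is $b=\mu\psi(p)(v+O(\tau))$. The parameter therefore satisfies

$$\alpha\psi(p)=-\frac{(k+1)\kappa\xi^{k+1}}{\mu}(1+O(\tau))=-\xi(1+O(\tau)).$$

Thus $\|\alpha p\|\le C|\xi|$, and $x^+=x-r+\alpha p$ has $\psi(x^+)=O(\tau\xi)$. Finally, $\tau\le C|\xi|^{2/3}$. □

The chord steps that follow reduce the other components and keep the null component small.

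**Lemma 2.7.** *Let $\delta$ be small, $\|y^0\|\le C_3\delta$ and $|\psi(y^0)|\le C_3\delta^{5/3}$. Suppose that, for $0\le i<\ell$, the vector $r^i=G(y^i)$ is not slow at $y^i$ and $y^{i+1}=y^i-r^i$. Then, for $0\le i\le\ell$ and with constants independent of $\ell$ and $\delta$,*

$$\|y^i\|\le C\delta,\qquad|\psi(y^i)|\le C\delta^{5/3},\qquad\|y^i\|\le Cq^{i/(k+2)}.$$

*Proof.* Use the equivalent norm $|y|=\max\{|\psi(y)|,\|P_0y\|\}$, in which $|y^0|\le C_4\delta$. Suppose that $|y^i|\le C_4\delta$ for all $i\le j$, where $j<\ell$. For these $i$,

$$r^{i+1}=M_*r^i+O(\|y^i\|\|r^i\|),\qquad\text{where }r^{i+1}=G(y^{i+1}).$$

By (14) and (15), the remainder is $o(\|P_0r^i\|)$ as $\delta\to0$, uniformly in $i$. So (12) gives $\|P_0r^{i+1}\|\le q\|P_0r^i\|$. Using (15) again, we get

$$\|r^i\|^{(k+3)/(k+2)}\le C\|P_0r^i\|\le Cq^i .$$

By (14) and the inequality $(k+1)(k+3)\le(k+2)^2$, it follows that $\|y^i\|\le Cq^{i/(k+2)}$ for $i\le j$. Since $\|y^{j+1}\|\le C\|y^j\|$, a bound of the same form holds for $i=j+1$.

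By (13), for $i\le j$,

$$|\psi(r^i)|\le C\|y^i\|^2\le C\delta^{5/3}q^{i/(3k+6)}.$$

Summing gives $|\psi(y^{j+1})|\le C\delta^{5/3}$. Also $\|P_0y^{j+1}\|\le\frac q2\|P_0y^j\|+C\delta^2$ by (12) and (13). None of these constants depends on $j$. For small $\delta$ we conclude that $|y^{j+1}|\le C_4\delta$, which closes the induction. □

We can now prove linear convergence. Let $\nu_n$ be the total number of solves with $A$ used to reach $x^n$, including those spent on the parameters.

**Theorem 2.8.** *Assume (A1)–(A3). There are $\varepsilon_1,C_*>0$ with the following property. Let $\rho+\theta\le\varepsilon_1$ and*

$$\Pi F'(x^0)^2v\ne0.\tag{17}$$

*Then there is $\sigma_0=\sigma_0(x^0)>0$ such that, for $0<\sigma\le\sigma_0$, MRV with the above parameter rule is well defined and converges to $0$. With $q=2C_*\rho\le\frac12$,*

$$\limsup_{n\to\infty}\|x^n\|^{1/n}\le q^{1/(4k+8)},\qquad\limsup_{n\to\infty}\|x^n\|^{1/\nu_n}\le q^{1/(11k+19)}.\tag{18}$$

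*If $Q'(v)F''(0)(v,v)\ne0$, then (17) holds for all these starting points.*

*Proof.* Until the first long step the iterates are those of the chord method, so Theorem 2.4 applies with $a=0$. Suppose that no long step occurs. Then, for large $n$, $0<\|G(x^n)\|\le\sigma$ and $G(x^n)$ is not slow. Lemma 2.7 gives geometric decay, contradicting Theorem 2.4. So a first long step occurs, at an index $n_1$. By (10) for the chord sequence,

$$\|x^{n_1}\|^{k+1}\le C\|G(x^{n_1})\|\le C\sigma.$$

We choose $\sigma_0$ so that this makes $x^{n_1}$ small enough for what follows.

Suppose that a long step is taken at index $n_j$, with $\delta_j=\|x^{n_j}\|\le\|x^{n_1}\|$. By Lemma 2.6, Lemma 2.7 applies to $y^0=x^{n_j+1}$ with $\delta=\delta_j$. If $G(x^n)$ is never slow again, then $\|x^n\|\le Cq^{(n-n_j)/(k+2)}$. Each further step costs at most two solves, so (18) follows.

Otherwise, let $n_{j+1}$ be the next index at which $G(x^n)$ is slow. If $G$ vanishes there, then the iterate is $0$ by (14), and we are done. If not, (16) and Lemma 2.7 give

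$$\delta_{j+1}:=\|x^{n_{j+1}}\|\le C\delta_j^{5/3}\le\delta_j^{3/2}.$$

By (16) and (14), $\|G(x^{n_{j+1}})\|\le C\delta_j^{3(k+1)/2}\le\|G(x^{n_j})\|\le\sigma$. So a long step is taken at $n_{j+1}$.

It remains to treat the case of infinitely many long steps. Write $\|x^n\|=q^{\lambda_n}$. Then $\lambda_{n_{j+1}}\ge\frac32\lambda_{n_j}$, so

$$\sum_{i\le j}\lambda_{n_i}\le3\lambda_{n_j},\qquad j=o(\lambda_{n_j}).$$

For $n_j<n\le n_{j+1}$, Lemma 2.7 gives

$$\lambda_{n_j}\le\lambda_n+C,\qquad n-n_j\le(k+2)\lambda_n+C.$$

Adding the lengths of all phases, we obtain

$$n\le n_1+(k+2)(3\lambda_{n_j}+\lambda_n)+Cj\le(4k+8+o(1))\lambda_n .$$

Each iteration needs at most two solves to form and test $r$. Since $b_{m+1}=b_m-G'(x)b_m$, a long step needs $m+3$ more. By Lemma 2.6,

$$\nu_n\le2n+3(k+1)\lambda_{n_j}+Cj\le(11k+19+o(1))\lambda_n.$$

These two estimates prove (18).

Finally, $Av=\rho(F''(0)(v,v)+O(\rho+\theta))$ and $\Pi A=\rho^k(Q'(v)+O(\rho+\theta))$, with constants independent of $x^0$. The last assertion follows after decreasing $\varepsilon_1$. □

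For $k=1$ and small $\rho$, both factors in (18) are smaller than those of Newton's and Broyden's methods. The result is asymptotic, since we do not estimate $\sigma_0$ or the length of the initial chord phase. The rule also requires the order $k$ to be known.

## 3. Examples

All computations in this section are exact.

**Example 1.** The test problem of [11] is

$$F(x)=\big(x_1+x_1x_2+x_2^2,\ \ x_1^2-2x_1+x_2^2\big).$$

Here $k=1$ and $v=(0,1)$. We may identify $\Pi f$ with $2f_1+f_2$, so that $Q(x)=x_1^2+2x_1x_2+3x_2^2$. Take $x^0=\rho v$ and $\alpha_n=\beta/\rho$, with $\rho$ and $|\beta|$ small. Solving (9), we find from Theorem 2.4 that

$$\lim_{n\to\infty}nx^n=\frac{2\rho(3+\beta)}{3(1+\beta)(1+2\beta)}\,v .$$

A small positive $\beta$ thus improves the constant of the chord method, but not its order. Since $Q'(v)F''(0)(v,v)=16\neq0$, Theorem 2.8 also applies to this problem and gives linear convergence.

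**Example 2.** Let $F(x)=(x_3+x_1^2,\ x_1x_2,\ x_1^2+x_3^2)$. Then $\dim N=2$ and $X\subset N$, and the whole $x_2$-axis consists of roots. Theorem 1.1 does not apply. Assumptions (A1) and (A2) hold with $k=1$ and $v=(1,0,0)$, so Theorem 2.4 and Corollary 2.5 do.

The last three examples show that the main restrictions are needed.

**Example 3.** Let $F(x)=x^2$ on $R$, $x^0=\rho$ and $\alpha_n=-1/\rho$. Then $x^1=\rho/2$ and $\alpha_nH(x^1)=1$, so $x^n=\rho/2$ for all $n\ge1$. The order $1/\rho$ of the parameter bound in Theorem 2.4 therefore cannot be improved in general.

**Example 4.** Let $F(x)=(x_1,\ x_2^2-x_1^2)$, and run the chord method from a point with $|x_1^0|>|x_2^0|>0$. For $n\ge1$ we have $x_1^n=0$. The numbers $u_n=x_2^n/(2x_2^0)$ satisfy

$$u_1=\tfrac14\big(1-(x_1^0/x_2^0)^2\big)<0,\qquad u_{n+1}=u_n-u_n^2 .$$

So the iterates diverge from half of every disc centred at the root. The preliminary Newton step in Corollary 2.5 cannot be omitted.

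**Example 5.** The map $F(x)=(x_1-(x_1+x_2)^2,\ (x_1+x_2)^2)$ satisfies the hypotheses of Theorem 1.1, and hence (A1)–(A3). Since $F_1+F_2=x_1$ is linear, every MRV step produces a point with $F_1+F_2=0$. Both rows of $H(x)$ are multiples of $(1,1)$, so $H(x^n)F(x^n)=0$ for all $n$. Every choice of parameters thus gives the chord iterates, which converge sublinearly by Theorem 2.4. Condition (17) fails here, so it cannot be dropped from Theorem 2.8, whatever parameter rule is used.
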